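# Limit Sets of Generalized Singular Value Thresholding Iterations

Claude

*Autonomous unpublished manuscript*

### Abstract

The Generalized Proximal Gradient (GPG) method of Lu, Zhu, Xu, Yan and Lin applies Generalized Singular Value Thresholding (GSVT) repeatedly to the matrix completion problem

$$\min_X\ \sum_i g(\sigma_i(X))+\frac12\|\mathcal P_\Omega(X-M)\|_F^2 .$$

We ask which sets can be the set of limit points of its iterates. For every $q\ge3$ we construct one $2q\times2q$ problem with $q$ missing entries, and one smooth concave penalty with convex gradient, with the following property. For every step size below 1, a copy of *every* nonempty compact connected subset of $\mathbb R^{q-1}$ is the limit set from some starting point. All these limit points are global minimizers. If the penalty may depend on the set, the starting point can range over an open set, and $q=2$ is also allowed. The dimension is optimal: for penalties of this type with $g''>-1$, which include ours, the limit set of a bounded sequence has dimension at most $q-1$. Our penalties are not analytic, but they are arbitrarily close to the nonnegative garrote penalty.

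## Introduction

Concave penalties on the singular values are widely used in low rank recovery, since they shrink large singular values less than the nuclear norm does. For matrix completion the model is

$$\min_X F(X)=\sum_i g(\sigma_i(X))+\frac12\|\mathcal P_\Omega(X-M)\|_F^2,\tag{1}$$

where $\mathcal P_\Omega$ sets the unobserved entries to zero. Lu et al. (2015) showed that the GSVT operator

$$\mathbf{Prox}^\sigma_g(B)=\arg\min_X\sum_i g(\sigma_i(X))+\frac12\|X-B\|_F^2$$

acts on each singular value of $B$ separately. This extends the thresholding rule of Cai, Candès, and Shen (2010). Their GPG method for (1) is

$$X^{k+1}=\mathbf{Prox}^\sigma_{g/\mu}\Big(X^k-\frac1\mu\mathcal P_\Omega(X^k-M)\Big),\qquad\mu>1.\tag{2}$$

Mazumder, Saldana, and Weng (2020) study a closely related iteration.

Theorem 3 of (Lu et al. 2015) states that $F(X^k)$ decreases, that $X^{k+1}-X^k\to0$, and that limit points are stationary when $F$ is coercive. Call the set of limit points the *limit set*. For a bounded sequence with vanishing steps it is a *continuum*, i.e., it is nonempty, compact and connected (Ostrowski 1966).

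More is known for particular penalties. The usual ones are definable in an o-minimal structure. Then $F$ has the Kurdyka-Łojasiewicz property (Bolte et al. 2007), and bounded GPG sequences converge (Attouch, Bolte, and Svaiter 2013). But the class of Lu et al. is defined by shape: $g$ is concave and nondecreasing, and $g'$ is convex. They show that this leaves only two candidates for each scalar subproblem. One may hope that it also restricts the limit sets.

Nonconvergent descent sequences are classical for general smooth functions (Curry 1944; Palis and de Melo 1982; Absil, Mahony, and Andrews 2005). Bolte and Pauwels (2022) give convex examples for several other methods. These works design a function of several variables to produce one particular behavior. In (1) the loss is a fixed quadratic, and the only function at our disposal has one variable.

In this work, we show that compactness and connectedness are the only topological restrictions when the matrix size is free. Moreover, a single problem realizes all continua in a given Euclidean space. For example, with one suitable penalty and the data

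$$M=\begin{bmatrix}7&1&0&0&0&?\\1&7&1&0&0&0\\0&1&7&0&0&0\\0&0&0&3&0&?\\0&0&0&0&4&?\\0&0&0&0&0&2\end{bmatrix},\tag{3}$$

GPG accumulates on a circle, a disc, a Sierpiński carpet, or any other planar continuum, depending only on where it starts. We also prove a matching bound on the dimension. Table 1 lists the standard penalties near which our examples can be placed.

Table 1: Penalties that can be perturbed to realize all continua in $\mathbb R^{q-1}$.

| Penalty | Formula | Parameters | Perturbation is small in | Matrix size |
|---|---|---|---|---|
| Garrote | $\frac12\int_0^x(\sqrt{t^2+4}-t)\,dt$ | | $C^m$, any $m$ | $2q$ |
| Logarithm | $\frac{\lambda\log(\gamma x+1)}{\log(\gamma+1)}$ | $\frac12<\frac{\lambda\gamma^2}{\log(\gamma+1)}<1$ | $C^3$ | $4q$ |
| Geman | $\frac{\lambda x}{x+\gamma}$ | $0<4\lambda<\gamma^2$ | $C^3$ | $4q$ |
| Laplace | $\lambda(1-e^{-x/\gamma})$ | $0<2\lambda<\gamma^2$ | $C^3$ | $4q$ |

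## Limit Sets of GPG

### Problem Reformulation

We use the following subclass of the penalties in Assumption 1 of (Lu et al. 2015).

**Assumption 1.** *$g\in C^\infty[0,\infty)$, $g(0)=0$, $g'\ge0$, $g''\le0$, $g'''\ge0$, and $\rho:=-g''(0)<1$.*

Under this assumption $\sum_i g(\sigma_i(X))+\frac\rho2\|X\|_F^2$ is convex (Lewis 1995). So the subproblem in (2) is strongly convex, and $X^{k+1}$ is a continuous function of $X^k$. The optimality condition is

$$-Q(X^{k+1}-X^k)\in\partial F(X^{k+1}),\qquad Q=\mu I-\mathcal P_\Omega\succ0.\tag{4}$$

We also use the descent inequality from the supplement of (Lu et al. 2015),

$$F(X^k)-F(X^{k+1})\ge\frac{\mu-1}2\|X^{k+1}-X^k\|_F^2.\tag{5}$$

**Theorem 1.** *Let $g$ satisfy Assumption 1, let $q\ge1$ entries be missing, and let $\mathcal L$ be the limit set of a bounded sequence (2). Taking the missing entries maps $\mathcal L$ homeomorphically onto a continuum in $\mathbb R^q$ with empty interior. Hence $\mathcal L$ has topological dimension at most $q-1$. If $q=1$, the sequence converges.*

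*Proof.* Put $\Delta_k=X^{k+1}-X^k$, $F_\infty=\lim F(X^k)$ and $E_k=F(X^k)-F_\infty$. For every $Y$ supported on $\Omega$, (4) gives

$$F(X^{k+1}+Y)\ge F(X^{k+1})-\langle Q\Delta_k,Y\rangle+\frac{1-\rho}2\|Y\|_F^2.\tag{6}$$

Passing to the limit, each point of $\mathcal L$ is the unique minimizer of $F$ among matrices with the same missing entries. So the map is injective on the compact set $\mathcal L$.

Suppose its image contains a ball of radius $2r$ around the image of $\bar X\in\mathcal L$. Whenever $\|X^{k+1}-\bar X\|_F<2r$, we can choose $Y$ with $X^{k+1}+Y\in\mathcal L$. Since $F=F_\infty$ on $\mathcal L$, (6) and (5) give

$$E_{k+1}\le C\|\Delta_k\|_F^2\le C'(E_k-E_{k+1}).$$

Thus $E_k$ decreases geometrically while the iterates stay within $2r$ of $\bar X$. Also $\|\Delta_k\|_F=O(\sqrt{E_k})$. Starting from a late iterate within $r$ of $\bar X$, induction shows that the remaining path has length less than $r$. Then $\mathcal L$ is a point, a contradiction.

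Finally, a subset of $\mathbb R^q$ with empty interior has dimension at most $q-1$ (Hurewicz and Wallman 1941). For $q=1$, a connected such set is a point. □

The length estimate above is the usual Łojasiewicz argument. The case $q=1$ is in the spirit of (Hale and Raugel 1992).

### Realization of Continua

Our main result shows that the bound in Theorem 1 is attained, and by every continuum in a ball at once.

**Theorem 2.** *Let $q\ge3$. There are a $2q\times2q$ instance of (1) with $q$ missing entries, a penalty $g$ satisfying Assumption 1, and a smooth embedding $\iota$ of a closed ball $\mathbb D\subset\mathbb R^{q-1}$ into the global minimizers of $F$, with the following property. For every $\mu>1$ and every continuum $K\subset\mathbb D$, there is an $X^0$ from which (2) is bounded and has limit set $\iota(K)$.*

**Theorem 3.** *Let $q\ge2$. There are a $2q\times2q$ instance with $q$ missing entries and a smooth embedding $\iota$ of a closed ball $\mathbb D\subset\mathbb R^{q-1}$, with the following property. For every continuum $K\subset\mathbb D$ there is a $g$ satisfying Assumption 1 such that $\iota(\mathbb D)$ consists of global minimizers and, for every $\mu>1$, (2) is bounded and has limit set $\iota(K)$ for a nonempty open set of $X^0$.*

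In both theorems, for any given $m$, the penalty can be chosen to differ from the garrote by a compactly supported function of arbitrarily small $C^m$ norm. In particular, $F$ is coercive.

**Corollary 1.** *Theorems 2 and 3 also hold with $g$ arbitrarily $C^3$-close to any Logarithm, Geman or Laplace penalty in the parameter ranges of Table 1. In this case the matrices are $4q\times4q$, and "global minimizers" is replaced by "local minimizers".*

## Construction of the Penalty

We first find a problem with a $q$-dimensional manifold of minimizers. We then perturb the penalty so that GPG drifts along this manifold in a prescribed way. The proofs are in the supplementary material.

### A Flat Family of Minimizers

Identify $\mathbb R^{q-1}$ with $H=\{z\in\mathbb R^q:\sum_i z_i=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. Let $g_1$ satisfy Assumption 1, and let $F_1$ be its objective. A *flat chart* is a smooth embedding $\Phi(\tau,z)$ of a neighborhood of $0\in\mathbb R\times H$ into the matrix space, with image $\mathcal N$, such that:

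- **(F1)** $F_1$ equals a constant $F^*$ on $\mathcal N$, and $F_1(X)\ge F^*+c\,\mathrm{dist}(X,\mathcal N)^2$ near $\Phi(0)$ for some $c>0$.
- **(F2)** The singular values of $\Phi(\tau,z)$ are distinct and positive. Among them are $q$ *marked* ones of the form $x_i+\kappa_i\tau^2e^{z_i}$, with constants $\kappa_i>0$ and $g_1'''(x_i)>0$.

**Proposition 1.** *For each $q\ge2$, the garrote penalty has a flat chart on a $2q\times2q$ instance with $q$ missing entries, and $F^*=\min F_1$. For $q=3$ the instance is (3).*

The garrote (Breiman 1995) shrinks $b\ge1$ to $b-1/b$. On matrices this is the rule of Efron and Morris (1972). Its Moreau envelope is a log-determinant, and the determinant of (3) does not depend on the missing entries.

**Proposition 2.** *Let $q\ge2$. Each of the other penalties in Table 1 has arbitrarily small $C^3$ perturbations that satisfy Assumption 1 and have a flat chart on a $4q\times4q$ instance with $q$ missing entries.*

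### Steering the Iterates

Fix a flat chart and a sufficiently small $a\in(0,1/100]$. Put $\mathbb D=\{z\in H:|z|\le a\}$ and $\iota(z)=\Phi(0,z)$.

A *move* consists of a center $p\in H$ with $|p|<2a$, a size $R\in(0,a]$ and an index $j\le q$. Its *target* is $p'=p-R\,\Pi\mathbf e_j$. Its *ball* is the closed ball of radius $3qR$ around $p$.

**Proposition 3.** *Let $(p_s,R_s,j_s)_{s\ge1}$ be moves with $R_s\to0$, let $\vartheta_s>0$ be tolerances, and let $m\ge3$. There is a smooth compactly supported $\delta\ge0$, arbitrarily small in $C^m$, such that $g=g_1+\delta$ satisfies Assumption 1, $F=F^*$ on $\iota(\mathbb D)$, and the following holds.*

*For each $\mu>1$ and every sufficiently large $s_1$, there are an open set $\mathcal U$ of starting points and continuous maps $Z_s:\mathcal U\to H$, $s\ge s_1$, such that:*

*(1) For some $\tau>0$ and all $|z|<2a$, we have $\Phi(\tau,z)\in\mathcal U$ and $|Z_{s_1}(\Phi(\tau,z))-z|\le\vartheta_{s_1}$.*

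*(2) At each point of $\mathcal U$, either $|Z_{s+1}-Z_s|\le\vartheta_s$, or $Z_s$ and $Z_{s+1}$ both lie in the ball of move $s$.*

*(3) If $|Z_s-p_s|\le R_s^2$, then $|Z_{s+1}-p_s'|\le\vartheta_s$.*

*(4) GPG from $X^0\in\mathcal U$ is bounded. Its limit set is the image under $\Phi(0,\cdot)$ of the limit set of $\{Z_s(X^0)\}$.*

The mechanism is as follows. For small $\tau$, the numbers $y_i=2\log\tau+z_i$ can decrease together at very little cost in distance, whereas changing their differences is expensive. The penalty exerts a separate force on each $y_i$. Usually all of them fall together and $z$ hardly changes. In a move, $q-1$ of them are caught in narrow wells while $y_j$ slides on, until a stronger force on $y_j$ pulls them all out.

Theorem 3 follows by dragging one point around $K$. For Theorem 2 we drag one point of an arc. This stretches the arc, and its pieces can then be sent to different places.

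## Conclusions

This paper described the limit sets of GPG for matrix completion under Assumption 1. For bounded sequences with $q$ missing entries, they are continua of dimension at most $q-1$. Every continuum in $\mathbb R^{q-1}$ occurs, and for $q\ge3$ they all occur in one problem. So smoothness, convexity of $g'$, uniqueness of GSVT and convergence to the optimal value do not, even together, make the limit set simple.

Our penalties and starting points are specially constructed, and the drift is extremely slow. We do not know whether all continua occur from $X^0=0$, or for penalties with completely monotone gradient.

# Supplementary Material

## 1 Analysis of the Flat Families

Let $\hat g_1(b)=\min_{x\ge0}g_1(x)+\frac12(x-b)^2$. For $b>g_1'(0)$, the minimizer is the solution of $x+g_1'(x)=b$. It is a smooth function of $b$ with positive derivative, and $\hat g_1'(b)=g_1'(x)$.

Let $B(\theta)$ be $M$ with its missing entries filled by $\theta\in\mathbb R^q$, and put $X(\theta)=\mathbf{Prox}^\sigma_{g_1}(B(\theta))$. If $X$ has missing entries $\theta$, then $F_1(X)=\sum_ig_1(\sigma_i(X))+\frac12\|X-B(\theta)\|_F^2$. The GSVT formula and strong convexity give

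$$F_1(X)\ge\sum_i\hat g_1(\sigma_i(B(\theta)))+\frac{1-\rho}2\|X-X(\theta)\|_F^2.\tag{7}$$

Suppose the sum in (7) equals a constant $F^*$ on an open set of $\theta$. Then

$$\theta'\mapsto\sum_ig_1(\sigma_i(X(\theta)))+\tfrac12\|X(\theta)-B(\theta')\|_F^2$$

has a local minimum at $\theta'=\theta$. So $X(\theta)$ has missing entries $\theta$, and $F_1(X(\theta))=F^*$. If also the singular values of $B(\theta)$ are distinct and exceed $g_1'(0)$, then $X(\theta)$ is a smooth embedding, and (7) proves (F1).

### 1.1 Proof of Proposition 1

*Proof.* The garrote has $g_1'(0)=1$, $g_1''(0)=-\frac12$ and $g_1'''(x)=2(x^2+4)^{-3/2}>0$, and it satisfies Assumption 1. Its envelope is $b^2/2$ for $b\le1$ and $\frac12+\log b$ for $b\ge1$. Thus $\hat g_1(b)\ge\frac12+\log b$ for all $b>0$.

Let $D$ be the $q\times q$ tridiagonal matrix with diagonal entries $q+4$ and off-diagonal entries 1. Its eigenvalues $\alpha_1,\dots,\alpha_q$ are distinct and exceed $q+2$. The squared first entries $k_i$ of its unit eigenvectors are positive. Put $\beta_j=j+2$ for $0\le j<q$, and

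$$B(t,\eta)=\begin{bmatrix}D&0&t\mathbf e_1\\0&\mathrm{Diag}(\beta_1,\dots,\beta_{q-1})&\eta\\0&0&\beta_0\end{bmatrix}.\tag{8}$$

The missing entries are $t\in\mathbb R$ and $\eta\in\mathbb R^{q-1}$.

The determinant of $B$ is constant. So the sum in (7) is always at least $F^*:=q+\log\det B$, with equality when all singular values exceed 1. Fix a small $\eta^0$ with no zero entry. Near $(0,\eta^0)$ the singular values are close to the $\alpha_i$ and $\beta_j$, so they are distinct and exceed 1. This proves (F1) and $F^*=\min F_1$.

For (F2), write $BB^T$ as a constant matrix plus the outer product of the last column of $B$. Define

$$\Psi(\lambda,\eta)=1-\frac{\beta_0^2}\lambda-\sum_{j=1}^{q-1}\frac{\eta_j^2}{\lambda-\beta_j^2}.$$

By the secular equation (Golub 1973), the eigenvalue $\lambda_i$ of $BB^T$ near $\alpha_i^2$ satisfies

$$(\lambda_i-\alpha_i^2)\Big(\Psi(\lambda_i,\eta)-t^2\sum_{l\ne i}\frac{k_l}{\lambda_i-\alpha_l^2}\Big)=t^2k_i .$$

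Here $\Psi(\alpha_i^2,\eta^0)>0$, since $\eta^0$ is small. The corresponding singular value of $X(t,\eta)$ is a smooth function of $\lambda_i$ with positive derivative. So it equals $x_i+t^2\psi_i(t,\eta)$, where $\psi_i$ is smooth and positive, and $\psi_i(0,\eta)$ is a constant multiple of $1/\Psi(\alpha_i^2,\eta)$.

Put $\kappa_i=\psi_i(0,\eta^0)$ and

$$\tau=t\prod_i(\psi_i/\kappa_i)^{1/(2q)},\qquad z=\Pi\big(\log(\psi_i/\kappa_i)\big)_{i\le q}.$$

Then $t^2\psi_i=\kappa_i\tau^2e^{z_i}$. It remains to check that $(\tau,z)$ are local coordinates. At $(0,\eta^0)$ we have $\partial_t\tau=1$ and $\partial_\eta\tau=0$, so we need $\partial_\eta z$ to be injective.

Let $\dot\eta$ be in its kernel, and let $\dot\Psi$ be the derivative of $\Psi$ along $\dot\eta$. Then for some scalar $\chi$, the rational function $\chi\Psi-\dot\Psi$ vanishes at all $q$ points $\alpha_i^2$. Its poles and its value at infinity force

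$$\chi\Psi-\dot\Psi=\chi\,\frac{\prod_i(\lambda-\alpha_i^2)}{\lambda\prod_{j\ge1}(\lambda-\beta_j^2)}.$$

Comparing residues at 0 gives $\chi\prod_{j\ge0}\beta_j^2=\chi\prod_i\alpha_i^2$. Every $\alpha_i$ exceeds every $\beta_j$, so $\chi=0$. Thus $\dot\Psi\equiv0$. This means $\eta^0_j\dot\eta_j=0$ for all $j$, and hence $\dot\eta=0$. □

### 1.2 Proof of Proposition 2

*Proof.* Let $g_0$ be the given penalty. It satisfies Assumption 1, with $g_0'''>0$. The function $(x+g_0'(x))g_0'(x)$ has a critical point $x_0>0$. For the Logarithm, $x_0=(2\rho-1)/\gamma$. For Geman and Laplace, the function is positive, has derivative $g_0'(0)(1-2\rho)>0$ at 0, and tends to 0 at infinity.

Put $b_0=x_0+g_0'(x_0)$ and $k(u)=\hat g_0(b_0e^u)$. Then $k''(0)=0$, so

$$k_e(u):=\tfrac12(k(u)+k(-u))-k(0)=O(u^4).$$

Take an even smooth cutoff $\chi$ equal to 1 near 0, and define $\hat g_1(b_0e^u)=k(u)-\chi(u/l)k_e(u)$. As $l\to0$, this changes $\hat g_0$ by $O(l)$ in $C^3$, on an interval shrinking to $b_0$. Moreover, $\hat g_1(b)+\hat g_1(b_0^2/b)$ is constant for $b$ near $b_0$.

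Define $g_1$ by

$$g_1(b-\hat g_1'(b))=\hat g_1(b)-\tfrac12\hat g_1'(b)^2,\qquad b\ge g_0'(0).$$

Its first three derivatives are $\hat g_1'$, $\hat g_1''/(1-\hat g_1'')$ and $\hat g_1'''/(1-\hat g_1'')^3$. So $g_1=g_0$ away from $x_0$, and $g_1\to g_0$ in $C^3$. For small $l$ it satisfies Assumption 1, and its envelope is $\hat g_1$.

With $B$ from (8) and a small $\epsilon>0$, use the instance

$$\begin{bmatrix}b_0I&\epsilon B(t,\eta)\\0&b_0I\end{bmatrix}.$$

Its singular values are $\sqrt{b_0^2+\sigma^2/4}\pm\sigma/2$, where $\sigma$ ranges over those of $\epsilon B$. They are distinct and close to $b_0$, and each pair has product $b_0^2$. So the sum in (7) is locally constant, and (F1) holds.

Mark the larger member of the pair that comes from $\lambda_i$. After thresholding, it is a smooth function of $\lambda_i$ with positive derivative. The proof of (F2) in Section 1.1 now applies unchanged. □

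## 2 Proof of Proposition 3

Choose disjoint compact intervals in $(0,\infty)$ around the $x_i$, on which $g_1'''>0$ and which contain no other singular value of $\Phi(0)$. Let $\chi_i\ge0$ be smooth cutoffs supported in them and equal to 1 near $x_i$. We take $a$ so small that, near $\Phi(\{|\tau|,|z|\le3a\})$:

- (F1) holds, and the singular values are distinct and positive;
- $\chi_i=1$ at the $i$-th marked singular value;
- the unmarked singular values avoid these intervals.

Write $\xi=(\tau,z)$. For $\tau>0$ put $v=2\log\tau$ and $y=v\mathbf 1+z$. We may assume that $\vartheta_s$ is decreasing and summable. The positive constants $c,C$ and the symbols $O,o$ (as $s\to\infty$) may depend on $\mu$ and on the chart. They do not depend on $s$ or on the iterate.

### 2.1 Definition of the Penalty

Choose decreasing numbers $0<b_s\le R_s^2$ with $b_s=o(\vartheta_s)$. Choose levels $u_0>u_1>\cdots$ with

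$$L_s:=u_{s-1}-u_s\ge10,\qquad\tau_s:=e^{u_s/2}=o(b_s).$$

When $s$ is fixed we write $b,R,j,p,p'$ without the subscript, and put $w=y-u_s\mathbf 1-p'$. Then $\Pi w=z-p'$, and $|w_i-(v-u_s)|\le1/10$ whenever $|z|\le3a$.

For each $s$ choose smooth functions $\varphi_{s,i}:\mathbb R\to[-1,q]$ as follows.

- **(S1)** Each $\varphi_{s,i}$ is supported in $[-3,L_s-1]$. It is nonnegative outside $[-2R,0]$, equals $q$ on $\{2R\le|x|\le2\}$, and is positive on $[2,L_s-\frac32]$.
- **(S2)** For $i\ne j$, it equals 1 on $[b,R]$, equals $-1$ on $[-R,-b]$, and is odd and nondecreasing on $[-b,b]$.
- **(S3)** For $i=j$, it equals $q$ on $[-2,-b]$, equals $b$ on $[0,\frac32R]$, and is at least $b$ on $[-2,2]$.

The primitives $U_{s,i}(x)=\int_{-\infty}^x\varphi_{s,i}$ are nonnegative by (S1). Define

$$\delta_s(x)=\sum_i\chi_i(x)\,U_{s,i}\Big(\log\frac{x-x_i}{\kappa_i}-u_s-p'_{s,i}\Big),$$

where the $i$-th term is zero for $x\le x_i$. That term also vanishes near $x_i$, so $\delta_s$ is smooth.

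Let $W_s(\xi)=\sum_i\int_0^{w_i}\varphi_{s,i}$. Let $\Lambda_s\ge1$ bound its first and second derivatives in $\xi$ on $\{|v-u_s|\le1,\ |z|\le4a\}$. Choose decreasing $\omega_s\in(0,1)$ with

$$\omega_s':=\omega_s/\tau_{s+1}^2=o(b_s\tau_{s+1}/\Lambda_s).\tag{9}$$

Finally, for a small $\varepsilon\in(0,1)$, choose $\varepsilon_s>0$ with $\|\varepsilon_s\delta_s\|_{C^{m+s}}\le\varepsilon2^{-s}\omega_{s+1}^2$. Put $\delta=\sum_s\varepsilon_s\delta_s$. None of these choices involves $\mu$.

The function $\delta$ is smooth and nonnegative, with $\|\delta\|_{C^m}\le\varepsilon$ and $\delta(x_i)=0$. Hence $F=F^*$ on $\iota(\mathbb D)$. On the chosen intervals $g_1'''>0$, and Assumption 1 then forces $g_1''<0<g_1'$ there. So $g_1+\delta$ satisfies Assumption 1 when $\varepsilon$ is small.

### 2.2 The Reduced Iteration

Fix $\mu>1$, and give the matrix space the inner product defined by $Q$. Near $\mathcal N$, write $X=\Phi(\xi)+\nu$ with $\nu$ normal to $\mathcal N$, and put $d=\|\nu\|$. Let $V=F-F_1$ and $P=V\circ\Phi$.

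The function $P$ is a sum of functions of the separate variables $y_i$. Let $f_i$ denote their derivatives. Then

$$\nabla P=\Big(\frac2\tau\sum_if_i,\ \Pi f\Big),\qquad|\nabla P|\ge|f|.\tag{10}$$

Define the zone $\mathcal R_s=\{u_{s+1}+1\le v\le u_s+3,\ |z|\le3a\}$. For the $k$-th iterate, put $\ell_k=|\nabla P(\xi^k)|$ and $\gamma_k=\|\nabla V(\Phi(\xi^k))\|$.

**Lemma 1.** *Let $s$ be large, $\xi^k\in\mathcal R_s$ and $d_k\le\omega_s$. Then $\ell_k,\gamma_k=O(\omega_{s+1}^2)$, and*

$$d_{k+1}\le(1-c)d_k+C\gamma_k\le\omega_s,\qquad\xi^{k+1}=\xi^k-A_k\nabla P(\xi^k)+r_k,\tag{11}$$

*where $A_k$ is symmetric, $cI\preceq A_k\preceq CI$, and $|r_k|\le C\omega_s(d_k+\gamma_k)$.*

*Proof.* By (9), $\omega_s=o(\tau_{s+1}^2)$. So within distance $O(\omega_s)$ of $\Phi(\xi^k)$, the logarithms in the definition of $\delta$ change by $o(1)$. The terms of index less than $s$ therefore vanish there, and the first two derivatives of $V$ are $O(\omega_{s+1}^2)$. This bounds $\gamma_k$ and $\ell_k$.

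The surrogate minimized in (2) is strongly convex and has gradient $\nabla F(X^k)$ at $X^k$. Hence $\|X^{k+1}-X^k\|=O(d_k+\gamma_k)$. The same bound holds for $\zeta=X^{k+1}-\Phi(\xi^k)$.

In our inner product, (4) reads $X^{k+1}=X^k-\nabla F(X^{k+1})$. Let $\mathcal H$ be the Hessian of $F_1$ at $\Phi(\xi^k)$. Taylor expansion gives

$$(I+\mathcal H)\zeta=\nu_k-\nabla V(\Phi(\xi^k))+O\big(\omega_s(d_k+\gamma_k)\big).$$

By (F1), the self-adjoint operator $\mathcal H$ is zero on the tangent space and at least $c$ on the normal space.

Up to $O(\|\zeta\|^2)$, the normal part of $\zeta$ has norm $d_{k+1}$, and its tangential part is $D\Phi(\xi^k)(\xi^{k+1}-\xi^k)$. Taking these two components proves (11), with $A_k=(D\Phi^TQ\,D\Phi)^{-1}$. □

In particular, one step changes $v$ and $z$ by $o(b_s)$.

At the $i$-th marked singular value, $\delta'=f_i/(\kappa_i\tau^2e^{z_i})$. So (10) gives $\gamma_k\le C\ell_k/\tau_{s+1}^2$. Now take consecutive iterates that satisfy the hypotheses of Lemma 1. Summing (11) gives $\sum d_k\le C(\omega_s+\sum\gamma_k)$, and hence

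$$\sum|r_k|\le C\omega_s'\Big(1+\sum\ell_k\Big).\tag{12}$$

### 2.3 Two Estimates

Call a point *steep* if $\sum_if_i\ge\|f\|_1/(2q)>0$. This holds if $f\ge0$ and $f\ne0$. It also holds if one $f_i$ is at least $q\varepsilon_s$ and all are at least $-\varepsilon_s$. Call $\{\|w\|_\infty\le2R\}$ the *core*.

On $\mathcal R_s$, only the terms $s$ and $s+1$ contribute to $f$. The contribution of term $s+1$ is nonnegative. It is positive for $v\le u_s-1.8$ and zero for $v\ge u_s-0.8$. Together with (S1) to (S3), this shows that $f\ne0$ on $\mathcal R_s$, and that the following points of $\mathcal R_s$ are steep:

- all points outside the core;
- all points with $w_i\ge0$ for every $i\ne j$;
- all points with $w_j\le-b$.

**Lemma 2.** *Let the iterates $k_0\le k<k_1$ satisfy the hypotheses of Lemma 1. If they are all steep, then*

$$\sum\ell_k=O(\tau_s),\qquad|z^{k_1}-z^{k_0}|=o(b),\qquad v^{k_1}\le v^{k_0}+o(b).\tag{13}$$

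*If they all have $|v-u_s|\le\frac12$, then, with $\varphi(w)=(\varphi_{s,i}(w_i))_i$,*

$$W_s(\xi^{k_1})+c\sum|\varphi(w^k)|\,\ell_k\le W_s(\xi^{k_0})+o(b).\tag{14}$$

*Proof.* At a steep point, (10) gives $|\partial_zP|\le q\tau\,\partial_\tau P$. So the $\tau$-component of $A_k\nabla P$ is at least $c\ell_k$. By (11) and (12),

$$\tau^{k_1}+c\sum\ell_k\le\tau^{k_0}+C\omega_s'.$$

Now (13) follows from (9), (12) and $\tau_s=o(b)$.

In the second case $\nabla P=\varepsilon_s\nabla W_s$, and $|\nabla W_s|\ge|\varphi|\ge b$. Taylor's formula gives

$$W_s(\xi^{k+1})-W_s(\xi^k)\le-c|\varphi(w^k)|\ell_k+C\Lambda_s(|r_k|+\omega_s'\ell_k).$$

Sum over $k$, and use (12) and $\Lambda_s\omega_s'=o(b)$. □

### 2.4 Passage Through One Stage

An iterate *enters stage $s$* if $|v-u_s-\frac32|<\frac14$, $d<\omega_s$ and $|z|<\frac52a$. The stage ends at the first later iterate with $v<u_{s+1}+\frac32$.

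**Lemma 3.** *For large $s$, the following hold after entry to stage $s$.*

*(a) Either $z$ changes by $o(b)$ during the whole stage, or it stays within $(2\sqrt q+1)R+o(b)$ of $p$ during the whole stage.*

*(b) The stage ends, and at its end $|v-u_{s+1}-\frac32|<\frac14$ and $d<\omega_{s+1}$.*

*(c) If $|z-p|\le2R^2$ at entry, then $|z-p'|=O(b)$ at the end.*

*Proof.* (a) We argue up to a possible first exit from $\mathcal R_s$. If no iterate is in the core, apply (13). Otherwise, every iterate is joined to a core iterate by a run of steep iterates and at most one further step. In the core $|z-p|\le(2\sqrt q+1)R$, so (13) again gives the claim.

Points with $v>u_s+\frac14$ are steep. So $v$ never exceeds its initial value by more than $o(1)$. Likewise, once $v\le u_s+\frac14$, it stays below $u_s+\frac14+o(1)$. Thus there is no exit from $\mathcal R_s$ during the stage.

(b) Split the stage at the first times when $v\le u_s+\frac14$ and when $v<u_s-\frac14$. The first part is steep. So is the third, since (13) prevents a return to the core. Therefore $\sum\ell_k$ is finite, by (13) on these two parts and by (14) on the middle part. Since $|\nabla P|$ has a positive minimum on the compact set $\mathcal R_s$, the stage ends. The last step changes $v$ by $o(1)$.

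During the stage, $\tau$ decreases by at least $\tau_s$. So $\sum\ell_k\ge c\tau_s$ by (11) and (12). As $\ell_k=O(\omega_{s+1}^2)$, the stage has at least $1/\omega_{s+1}$ steps. By (11), at its end

$$d\le(1-c)^{1/\omega_{s+1}}+O(\omega_{s+1}^2)<\omega_{s+1}.$$

(c) Throughout this part, $i$ and $i'$ denote indices other than $j$. Since $w=(v-u_s)\mathbf 1+(z-p)+R\,\Pi\mathbf e_j$,

$$w_i-w_{i'}=O(|z-p|),\qquad w_j-w_i=R+O(|z-p|).\tag{15}$$

For $|w_i|\le R$, the $i$-th term of $W_s$ lies between $(|w_i|-b)_+$ and $|w_i|$. We follow the iterates through four phases.

*Fall.* Run until the first time that $\min_iw_i\le b$. The preceding iterates are steep. By (13) and (15), we now have $w_i=O(R^2)$, $w_j=R+O(R^2)$ and $W_s=O(R^2)$.

*Capture.* Continue while $b<\max_i|w_i|\le R/2$ and $|w_j-R|\le R/4$. Here $|\varphi|\ge1$. Also $W_s\ge0$, including at the first iterate after this phase. So (14) gives $\sum\ell_k=O(R^2)$ and $W_s=O(R^2)$. Thus $z$ moves by $O(R^2)$ and $w_i=O(R^2)$, and (15) gives $w_j=R+O(R^2)$. The phase can therefore end only with $\max_i|w_i|\le b$. At that time $W_s=O(b)$.

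*Slide.* Continue until $w_j\le-2b$ or $\max_i|w_i|>R/2$. The iterates satisfy $|v-u_s|\le\frac12$, so (14) keeps $W_s\le Cb$. The $j$-th term of $W_s$ is at least $-3qb$. Hence $w_i=O(b)$ throughout. So the phase ends with $w_j=-2b+o(b)$, and $|z-p'|=|\Pi w|=O(b)$.

*Release.* The iterates are steep as long as $w_j\le-b$. By (13), $w_j$ can increase by only $o(b)$. So they remain steep until the stage ends, and $z$ changes by $o(b)$. □

### 2.5 The Maps $Z_s$

Let $\mathcal U$ be the open set of matrices that enter stage $s_1$ with $|z|<2a$. Lemma 3(a) keeps

$$|z|\le2a+3q\sup_{s\ge s_1}R_s+\sum_{s\ge s_1}\vartheta_s,$$

which is less than $\frac52a$ for large $s_1$. With Lemma 3(b), this shows that each orbit from $\mathcal U$ passes through all stages $s\ge s_1$.

Let $Z_s$ be the average of the $z^k$ with weights $(v^k-u_s-\frac12)_+(u_s+1-v^k)_+$. Some weight is positive, since the steps in $v$ are $o(1)$. All weights vanish after any iterate with $v<u_{s+1}+\frac32$, and this condition is open in $X^0$. So the sums are locally finite, and $Z_s$ is continuous.

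The iterates of positive weight belong to the initial steep run of stage $s$. Thus $Z_s$ is within $o(b_s)$ of the value of $z$ at entry to that stage. Since $b_s=o(\vartheta_s)$ and $2\sqrt q+1<3q$, Lemma 3 gives (1), (2) and (3).

During stage $s$, the quantities $\tau$, $d$ and $|z-Z_s|$ tend to zero uniformly as $s\to\infty$. This gives (4), and Proposition 3 is proved. □

## 3 Proof of Theorems 2 and 3

We use the chart of Proposition 1. Since $\delta\ge0$ and $F=F^*$ on $\iota(\mathbb D)$, the points of $\iota(\mathbb D)$ are global minimizers. We need two elementary facts.

*Following a path.* Every vector of $H$ is a combination of the $-\Pi\mathbf e_j$ with positive coefficients. By subdividing, any polygonal path in $\{|z|<2a\}$ can be followed from end to end by finitely many moves, each centered at the target of the previous one. Their sizes can be arbitrarily small, and their balls can be kept in any given neighborhood of the path.

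*Visiting a continuum.* There is one nonincreasing sequence $h_n\to0$, with $h_1\le a/10$, such that every continuum $K\subset\mathbb D$ is the limit set of a sequence

$$z_n^*\in K,\qquad|z_{n+1}^*-z_n^*|\le h_n.\tag{16}$$

To see this, let $N(h)$ be the largest size of an $h/3$-separated subset of $\mathbb D$. Let $h_n$ take each value $h=2^{-l}a/10$ for $2N(h)$ consecutive indices. At the start of such a block, extend the current point to a maximal $h/3$-separated subset of $K$. Join two of its points if they are within distance $h$. This graph is connected because $K$ is. So a walk of $2N(h)$ steps, with pauses allowed, visits all its vertices.

### 3.1 Proof of Theorem 3

*Proof.* Follow the segments $[z_n^*,z_{n+1}^*]$ in turn, by moves whose balls lie within $h_n$ of the segment. Then $p_{s+1}=p_s'$, $R_s\to0$, and $\{p_s\}$ has limit set $K$.

Apply Proposition 3 with $\vartheta_s<\min(R_s^2,R_{s+1}^2)$. The set of $X^0\in\mathcal U$ with $|Z_{s_1}-p_{s_1}|<R_{s_1}^2$ is open, and it is nonempty by (1). On this set, (3) gives $|Z_s-p_s|\le R_s^2$ for all $s\ge s_1$. By (4), the limit set is $\iota(K)$. □

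### 3.2 Proof of Theorem 2

The argument uses stretching and nested intervals, as for topological horseshoes (Kennedy and Yorke 2001).

*Proof.* We construct one sequence of moves, independent of $K$ and $\mu$.

*Nodes.* A node is an oriented segment $I=[p,\tilde p]$ in $H$. Put $R(I)=|I|/(10q)$ and $r(I)=R(I)^2/2$. Let $U(I)$ be the closed ball of radius $2|I|$ around $p$.

There will be finitely many nodes in each generation. A node of generation $n$ has $|I|\le h_{n+1}/20$, and its first endpoint is within $h_n$ of $\mathbb D$. We process the nodes one at a time, generation by generation. The balls $U(I)$ of the nodes waiting to be processed are kept disjoint. Choose generation 1 so that every point of $\mathbb D$ is within $h_1$ of a first endpoint.

*Processing a node.* Let $I=[p,\tilde p]$ have generation $n$. First append a move with center $p$ and size $R(I)$. From its target, draw a simple polygonal path $\Gamma$ such that:

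- it runs directly away from $\tilde p$ until it leaves $U(I)$, and never returns to $U(I)$;
- it avoids the balls of all other waiting nodes, and stays within $4h_n$ of $p$;
- its part outside $U(I)$ passes within $h_{n+1}/2$ of every point of $\mathbb D$ that is within $2h_n$ of $p$.

Such a path exists because $\dim H\ge2$. The obstacles are finitely many disjoint balls of radius at most $h_{n+1}/10$, and one can go around them and around the part already drawn.

Choose the children of $I$ as finitely many short segments inside the edges of $\Gamma$, outside $U(I)$. We require that they meet the conditions for generation $n+1$, and that their balls be disjoint from each other and from those of the waiting nodes. We also require that

$$\text{every point of }\mathbb D\text{ within }2h_n\text{ of }p\text{ is within }h_{n+1}\text{ of the first endpoint of a child.}\tag{17}$$

For a child $I'$, removing the relative interior of $I'$ from $U(I)\cup\Gamma$ leaves two disjoint compact sets. One of them, $A_0$, contains $U(I)$. The other, $A_1$, contains the end of $\Gamma$. Each meets $I'$ in one endpoint.

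By compactness, we can choose $r'\in(0,r(I)]$ so that the closed $r'$-neighborhood of $\Gamma$ misses the balls of the other waiting nodes, and so that for every child $I'$:

- $2r'\le r(I')$;
- the closed $2r'$-neighborhoods of $A_0$ and $A_1$ are disjoint;
- a point within $2r'$ of both $I'$ and $A_i$ is within $r(I')$ of the endpoint $I'\cap A_i$.

Append moves that follow $\Gamma$, with their balls inside its $r'$-neighborhood. Then discard $I$ and let its children wait.

This defines the moves, and $R_s\to0$. Choose the tolerances so that $\vartheta_s\le R_{s+1}^2$, their sum over the processing of a node is at most its $r'$, and their sum over the waiting time of a node $I$ is at most $r(I)$. This is possible because each of these sums is finite and each $\vartheta_s$ occurs in finitely many of them. Proposition 3 now gives the penalty $g$.

*Stretching.* Say that a compact arc $J\subset\mathcal U$ *covers $I$ within $r$* at stage $s$ if $Z_s(J)$ lies within $r$ of $I$ and comes within $r$ of both endpoints. We claim the following.

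> If $J$ covers $I$ within $2r(I)$ when the processing of $I$ starts, then for each child $I'$, some subarc $J'\subset J$ covers $I'$ within $2r(I')$ when the processing of $I'$ starts.

By Proposition 3(2), during the processing of $I$ the image of $J$ stays in the union of $U(I)$ and the closed $2r'$-neighborhood of $\Gamma$. The point that starts near $\tilde p$ is in none of the balls of these moves, so it stays in $U(I)\subset A_0$. The point that starts within $2r(I)=R(I)^2$ of $p$ follows all the moves, by Proposition 3(3). It finishes within $r'$ of $A_1$.

So at the end of the processing, there is a subarc $J'$ whose image joins the closed $2r'$-neighborhoods of $A_0$ and $A_1$ and avoids both in between. This image lies within $2r'$ of $I'$. By the choice of $r'$, $J'$ covers $I'$ within $r(I')$. While $I'$ waits, no ball of a move meets $U(I')$. So each point of the image moves by at most $r(I')$, and the claim follows.

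*Selecting a continuum.* Fix $\mu>1$ and $K$, and take $z_n^*$ as in (16). By (17) and induction, there are nodes $I_n$ of generation $n$, each a child of the previous one, whose first endpoints are within $h_n$ of $z_n^*$.

Take $n_1$ so large that Proposition 3 applies at the stage $s_1$ where the processing of $I_{n_1}$ starts. By Proposition 3(1), the arc $J_{n_1}=\{\Phi(\tau,z):z\in I_{n_1}\}$ covers $I_{n_1}$ within $r(I_{n_1})$. The claim gives nested compact arcs $J_{n_1}\supset J_{n_1+1}\supset\cdots$. Let $X^0$ belong to all of them.

From the start of the processing of $I_n$ to the start of that of $I_{n+1}$, the point $Z_s(X^0)$ is within $O(h_n)$ of $z_n^*$. Hence $\{Z_s(X^0)\}$ has limit set $K$. By Proposition 3(4), GPG from $X^0$ is bounded and has limit set $\iota(K)$. □

### 3.3 Proof of Corollary 1

*Proof.* Repeat Sections 3.1 and 3.2 with the chart of Proposition 2 and $m=3$. By (F1), $F\ge F_1\ge F^*$ near $\iota(\mathbb D)$, with equality on $\iota(\mathbb D)$. So these points are local minimizers. □
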